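# Knots that follow the index: slow convergence and over-selection in quantile partially linear single-index models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spline estimators of single-index models are analysed with knots on a fixed interval. In computation, the knots may instead be spread evenly between the smallest and largest values of the current index. We ask what this does to the minimizer of the check loss when the number of knots is fixed. We assume moment and density conditions, a unique nondegenerate population fit, and a nonzero derivative of its risk with respect to the knot interval. The root-$n$ rate is then lost, and the error is governed by the convex hull of the $q\ge2$ index covariates. On a smooth, positively curved convex support, the exact rate is $n^{-1/(q+1)}$. On a cube it is $n^{-1/q}$ if $q\ge3$ and no index coefficient vanishes. On a cube with one interior knot and $q_1<q$ nonzero coefficients, the zero coefficients are estimated at the exact rate $n^{-1/(q+q_1)}$. For Gaussian covariates and an odd number of interior knots, the estimator is asymptotically normal at the rate $(\ln n)^{-1/4}$. In these settings the Schwarz criterion keeps every index variable with probability tending to 1, provided that each candidate has its own knots and the unpenalized fit is a candidate.

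*Keywords:* Check loss, convex hull, extreme values, knot placement, nonstandard asymptotics, Schwarz criterion.

## 1. Introduction

This paper is prompted by a remark on implementation in Zhang, Lian and Yu [17]. They model a conditional quantile by $g(\mathbf X^\top\gamma)+\mathbf Z^\top\beta$ and approximate $g$ by a cubic spline with equally spaced knots on an interval $[a,b]$. Their theory keeps this interval fixed. Their computations take $a$ and $b$ to be the minimum and maximum of $\mathbf X_i^\top\gamma$, so the knots move with $\gamma$. They also use few knots: often one interior knot in their simulations, and at most two for the Boston housing data.

Root-$n$ normality is the standard conclusion for such estimators. Yu and Ruppert [16] obtained it with a fixed number of knots, and Wu and Yu [14] used that framework for partially linear quantile models. Ma and He [8] and Zhang et al. [17] let the number of knots grow. For later work on single-index inference, see Cui et al. [4] on high dimensions and Xu et al. [15] on finite smoothing. We know of no analysis in which the knots follow the sample extremes of the index.

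Does it matter that they do? The sample range looks harmless, since on a bounded support it converges uniformly in $\gamma$. But suppose that shifting the knots would improve the approximation of $g$. The optimizer can shift them by turning $\gamma$ toward or away from an extreme observation. It gains at first order in the shift and pays only at second order in the angle.

We make three contributions, under Conditions (A1)–(A3) below.

(i) We find the exact rates in the following table, where $k$ is the number of interior knots. We obtain the limit law in every row but the third.

| Index covariates | Restrictions | Rate for the index |
|---|---|---|
| Smooth, positively curved convex support | $k$ fixed | $n^{-1/(q+1)}$ |
| Cube, no zero coefficient | $k$ fixed, $q\ge3$ | $n^{-1/q}$ |
| Cube, $q_1<q$ nonzero coefficients | $k=1$ | $n^{-1/(q+q_1)}$ |
| Gaussian | $k$ odd, $k\le(\ln n)^{1/4}$ | $(\ln n)^{-1/4}$ |

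(ii) We show that the Schwarz criterion, applied to candidates with their own knots, removes no index variable.

(iii) We verify the conditions in correctly specified models whose link lies outside the spline space. There a fixed knot gives root-$n$ estimates of the true $\gamma$ and $\beta$, while the moving knot slows down both.

Several ideas come from elsewhere. The balance between a quadratic drift and a random field is that of Kim and Pollard [6], although here the field comes from the covariates alone. Local Poisson limits of convex hulls go back to Eddy and Gale [5] and were developed by Calka, Schreiber and Yukich [2] and Calka and Yukich [3]. The field arising in the Gaussian case is Smith's max-stable process [11]. The logit law for the maximizer of a max-stable field is due to Resnick and Roy [9]. We need a version for the difference of two such fields, which we prove by an ergodic argument.

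Our results do not contradict those of [17], where the interval is fixed and $k$ grows polynomially. They concern minimizers of the criterion, which are the target of profile optimization. The alternating algorithm of [17] holds the knots fixed while it updates $\gamma$, and we make no claim about it.

Section 2 defines the estimator and gives its large-sample properties. Section 3 treats variable selection, and Section 4 gives examples. Proofs are in the Appendix.

## 2. Quantile partially linear single-index models with moving knots

### 2.1. Estimation

Let $(Y_i,\mathbf X_i,\mathbf Z_i)$ be independent copies of $(Y,\mathbf X,\mathbf Z)\in\mathbb R\times\mathbb R^q\times\mathbb R^p$, with $q\ge2$ and $p$ fixed. Put $d=q-1$ and $\rho_\tau(u)=u\{\tau-\mathbf 1(u<0)\}$. The index ranges over the hemisphere $\{\|\gamma\|=1,\ \gamma_1\ge0\}$.

For $\eta=(\eta_+,\eta_-)$, place $k\ge1$ equally spaced interior knots in $[-\eta_-,\eta_+]$, namely $t_j=-\eta_-+j(\eta_++\eta_-)/(k+1)$. The basis
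$$
\mathbf B(u;\eta)=\big(1,u,u^2,u^3,(u-t_1)_+^3,\ldots,(u-t_k)_+^3\big)^\top
$$
spans the same space as the cubic B-splines on that interval. With $\alpha=(\delta,\beta)$ and $\theta=(\gamma,\alpha)$, define
$$
R_n(\theta,\eta)=\frac1n\sum_{i=1}^n\rho_\tau\{Y_i-\mathbf B(\mathbf X_i^\top\gamma;\eta)^\top\delta-\mathbf Z_i^\top\beta\},\qquad R=\mathrm ER_n .
$$
Let $h_n(\gamma)=\max_i\mathbf X_i^\top\gamma$ and $\eta_n(\gamma)=(h_n(\gamma),h_n(-\gamma))$. The criterion with moving knots is
$$
L_n(\gamma,\beta)=\min_\delta R_n\{\theta,\eta_n(\gamma)\}.
$$
Each theorem specifies a rate $\epsilon_n$ and applies to any estimator such that
$$
L_n(\widehat\gamma,\widehat\beta)\le\inf L_n+o_p(\epsilon_n^2).\tag{1}
$$
We write $\widehat\delta$ for a corresponding vector of spline coefficients.

### 2.2. Large-sample properties

We consider three designs.

**(S)** $\mathbf X$ has a continuous positive density $p_X$ on a convex body whose boundary is $C^2$ with positive curvature, and $k$ is fixed.

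**(C)** $\mathbf X$ has a continuous positive density $p_X$ on $[-1,1]^q$, and $k$ is fixed.

**(G)** $\mathbf X\sim\mathcal N(0,\mathbf I_q)$, and $k$ is odd with $k\le(\ln n)^{1/4}$.

Under (S) and (C), let $h$ be the support function of the support of $\mathbf X$, and put $\eta(\gamma)=(h(\gamma),h(-\gamma))$. Under (G), $R$ denotes the risk with *one* interior knot, and we put $\eta(\gamma)=(1,1)$, which places that knot at 0. In every case let $R_0(\theta)=R\{\theta,\eta(\gamma)\}$.

Near a unit vector $\gamma_*$ we use the coordinates $\gamma(v)=(1-\|v\|^2)^{1/2}\gamma_*+v$, with $v\in\gamma_*^\perp\cong\mathbb R^d$. We identify $\theta-\theta_*$ with $(v,\alpha-\alpha_*)$, and write $\Pi$ for the projection onto $\gamma_*^\perp$. Our conditions are as follows.

**(A1)** $\mathrm EY^2+\mathrm E\|\mathbf Z\|^4<\infty$, and $\mathrm E\{\mathrm{var}(\mathbf Z\mid\mathbf X)\}$ is positive definite. The conditional density of $Y$ given $(\mathbf X,\mathbf Z)$ is uniformly bounded and is continuous in $y$.

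**(A2)** $R_0$ has a unique minimizer $\theta_*$, with $\gamma_{*1}>0$, and its Hessian $\mathbf H$ at $\theta_*$ is positive definite.

**(A3)** The vector $w=(w_+,w_-)=\nabla_\eta R\{\theta_*,\eta(\gamma_*)\}$ is nonzero.

In every case treated below, (A1) makes $R_0$ twice continuously differentiable near $\theta_*$. If the knots are placed by $\eta(\gamma)$, Conditions (A1) and (A2) give root-$n$ normality about the same target $\theta_*$, by Theorem 5.23 of [12].

Condition (A3) says that a small change of the interval would improve the fit to first order. It fails if the model is correct and the link belongs to the spline space. With one interior knot, only $t_1=(\eta_+-\eta_-)/2$ matters, so $w_-=-w_+$.

Define
$$
\Phi=\mathbf H_{vv}-\mathbf H_{v\alpha}\mathbf H_{\alpha\alpha}^{-1}\mathbf H_{\alpha v},\qquad \mathbf N=-\mathbf H_{\alpha\alpha}^{-1}\mathbf H_{\alpha v},
$$
and let $\mathbf N_\beta$ consist of the rows of $\mathbf N$ that correspond to $\beta$.

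Under (S), let $x_\pm=\nabla h(\pm\gamma_*)$, and let $\Gamma_\pm$ be the restriction of $\nabla^2h(\pm\gamma_*)$ to $\gamma_*^\perp$. Take independent Poisson processes $\{(y_j^\pm,u_j^\pm)\}$ of constant intensity $p_X(x_\pm)$ on the regions $\{y\le-u^\top\Gamma_\pm^{-1}u/2\}$. Put
$$
\zeta^\pm(v)=\max_j\,(y_j^\pm+v^\top u_j^\pm)-v^\top\Gamma_\pm v/2 .
$$

**Theorem 1.** *Under (S) and (A1)–(A3), with $\epsilon_n=n^{-1/(q+1)}$,*
$$
\epsilon_n^{-1}(\widehat\gamma-\gamma_*,\ \widehat\beta-\beta_*)\rightsquigarrow(V,\ \mathbf N_\beta V),
$$
*where $V$ is the almost surely unique minimizer of*
$$
\Psi(v)=v^\top\Phi v/2+w_+\zeta^+(v)+w_-\zeta^-(v).
$$
*Moreover, $V$ has a density on $\gamma_*^\perp$.*

Thus the dimension of $\mathbf X$ enters the exponent, which is what a single index is meant to prevent. Whenever $\mathbf N_\beta\ne0$, the linear coefficients inherit this rate.

On a cube, the result depends on whether $\gamma_*$ points at a corner or at a face. Suppose first that it has no zero coordinate, and put $s=\mathrm{sign}(\gamma_*)$. Let $U^+$ and $U^-$ be independent, with densities
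$$
p_X(\pm s)\exp\Big\{-p_X(\pm s)\,\frac{(\gamma_*^\top u)^q}{q!\prod_j|\gamma_{*j}|}\Big\}
$$
on the orthant $\{s_ju_j\ge0\text{ for all }j\}$. Let $\dot w_\pm$ be the gradient at $\theta_*$ of $w_\pm(\theta)=(\partial R/\partial\eta_\pm)\{\theta,\eta(\gamma)\}$.

**Theorem 2.** *Assume (C) and (A1)–(A3).*

*(i) If $q\ge3$ and $\gamma_*$ has no zero coordinate, then with $\epsilon_n=n^{-1/q}$,*
$$
\epsilon_n^{-1}(\widehat\theta-\theta_*)\rightsquigarrow\mathbf H^{-1}\sum_\pm\left\{w_\pm\binom{\Pi U^\pm}{0}+(\gamma_*^\top U^\pm)\,\dot w_\pm\right\}.
$$
*The $v$-component of this limit has a density.*

*(ii) If $k=1$ and $\gamma_*$ has $q_1<q$ nonzero coordinates, then with $\epsilon_n=n^{-1/(q+q_1)}$ we have $\widehat\theta-\theta_*=O_p(\epsilon_n)$. For every $j$ with $\gamma_{*j}=0$,*
$$
\lim_{\kappa\downarrow0}\limsup_{n\to\infty}\Pr(|\widehat\gamma_j|\le\kappa\epsilon_n)=0 .
$$

In part (i), two observations determine the leading error. In part (ii), each additional irrelevant covariate worsens the exponent.

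**Theorem 3.** *Under (G) and (A1)–(A3), with $\epsilon_n=(2\ln n)^{-1/4}$,*
$$
(2\ln n)^{1/4}(\widehat\gamma-\gamma_*,\ \widehat\beta-\beta_*)\rightsquigarrow(V,\ \mathbf N_\beta V),\qquad V\sim\mathcal N(0,\ |w_+|\,\Phi^{-1}).
$$

This normal law does not come from averaging. Many extreme observations compete to attract the index, and the location of the winner has a density proportional to the exponential of a negative quadratic form. Oddness of $k$ matters because the middle knot stays near the centre of the data, while all other knots drift into the tails.

## 3. Variable selection

Consider the Schwarz criterion
$$
\mathrm{SIC}(\gamma,\beta)=\ln L_n(\gamma,\beta)+\frac{\ln n}{2n}(\widetilde p+\widetilde q),
$$
where $\widetilde p$ and $\widetilde q$ count the nonzero entries of $\beta$ and $\gamma$. Each candidate is scored with knots on the range of its own index.

Let $(\widetilde\gamma,\widetilde\beta)$ minimize SIC over any collection of candidates that contains a point whose loss is within $O_p(\ln n/n)$ of $\inf L_n$. Examples are all refitted submodels, or a penalized path that includes the unpenalized minimizer.

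**Theorem 4.** *In each setting of Theorems 1–3, the conclusion of that theorem holds for $(\widetilde\gamma,\widetilde\beta)$, and*
$$
\Pr(\widetilde\gamma_j\neq0\text{ for all }j=1,\ldots,q)\to1 .
$$

An irrelevant variable helps to move the knots, and its contribution to the loss outweighs the Schwarz penalty. The theorem does not cover procedures that freeze the fitted link and its knots before selection.

## 4. An illustration

Take $k=1$, and let $\mathbf X$ be uniform on the unit ball, uniform on $[-1,1]^q$, or standard normal. Let $\mathbf Z$ satisfy (A1), and let
$$
Y=g_c(\mathbf X^\top\gamma_0)+\mathbf Z^\top\beta_0+e,\qquad g_c(u)=u+(u-c)_+^3,
$$
with $\gamma_{01}>0$. The error $e$ is independent of the covariates. It has finite variance, a bounded continuous positive density, and $\tau$th quantile zero. The quantile model is therefore exactly true.

**Proposition 1.** *Conditions (A1)–(A3) hold for all sufficiently small $c\ne0$. Put $u=\mathbf X^\top\gamma_0$. If $\mathrm E(\mathbf X\mid u)=u\gamma_0$ and $\mathrm E(\mathbf Z\mid u)=0$, then also $(\gamma_*,\beta_*)=(\gamma_0,\beta_0)$.*

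For example, take $\gamma_0=(1,0,\ldots,0)^\top$ and $Z=X_2+U$, with $U$ independent of $\mathbf X$ and uniform on $[-1,1]$. At $c=0$, the entry of $\mathbf N_\beta$ corresponding to $X_2$ is $-\mathrm E\{g_0'(X_1)X_2^2\}/\mathrm EZ^2\ne0$, so it is nonzero for small $c$.

With the knot at 0, both $\gamma_0$ and $\beta_0$ are estimated at the root-$n$ rate. With the knot at the sample midrange, both are estimated at the rate $n^{-1/(q+1)}$ on the ball, and at the rate $(\ln n)^{-1/4}$ for Gaussian covariates.

In Example 1 of [17], the link and the design are symmetric about the centre of the index range. With one knot this forces $w=0$, so (A3) fails there. More generally, a good spline approximation should make $w$ small, and the effect may then be slight at moderate sample sizes. We have not determined how fast $k$ must grow to restore the root-$n$ rate.

## Appendix: Technical proofs

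Below, $c$ and $C$ are positive constants that may change from line to line, except that $c$ is the link parameter in the proof of Proposition 1. We write $\epsilon=\epsilon_n$ and $\eta_*=\eta(\gamma_*)$.

### Reduction to the convex hull

**Lemma 1.** *Under (S) or (C), with (A1) and (A2), $\widehat\theta\to\theta_*$ in probability. Put $\xi_n=\eta_n-\eta$. Uniformly for $\theta$ near $\theta_*$,*
$$
R_n\{\theta,\eta_n(\gamma)\}-R_n(\theta_*,\eta_*)=R\{\theta,\eta_n(\gamma)\}-R_0(\theta_*)+O_p(n^{-1/2})\{\|\theta-\theta_*\|+\|\xi_n(\gamma)\|\}.
$$

**Proof.** The sample hull converges to the support, so $\sup_\gamma\|\xi_n(\gamma)\|\to0$ in probability.

By (A1), the components of $\mathbf W=(\mathbf B(\mathbf X^\top\gamma;\eta),\mathbf Z)$ are linearly independent whenever the knots lie inside the support of the index. Compactness and the uniform law of large numbers give $n^{-1}\sum_i|\mathbf W_i^\top\alpha|\ge c\|\alpha\|$, simultaneously for all $\alpha$, all $\gamma$ and all $\eta$ near $\eta(\gamma)$, with probability tending to 1. Since $\rho_\tau(u)\ge c|u|$, the vector $\widehat\alpha$ lies in a fixed compact set with probability tending to 1.

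On compact sets the loss is Lipschitz in the parameters, with a square-integrable constant. Hence $\sup|R_n-R|=O_p(n^{-1/2})$ there [12, Example 19.7], and consistency follows from (A2).

Write $\vartheta=(\theta,\eta)$, and let $m_\vartheta$ be the fitted function. Along any segment near $(\theta_*,\eta_*)$, the loss is absolutely continuous, and its derivative is given almost everywhere by the score
$$
s_\vartheta=-\{\tau-\mathbf 1(Y<m_\vartheta)\}\nabla m_\vartheta .
$$
If $\|\vartheta'-\vartheta\|\le a$, then
$$
\|s_{\vartheta'}-s_\vartheta\|\le Ca+C(1+\|\mathbf Z\|)\,\mathbf 1\{|Y-m_\vartheta|\le Ca(1+\|\mathbf Z\|)\}.
$$
The right side has $L_2$ norm $O(\sqrt a)$. The scores therefore have polynomial bracketing numbers and form a Donsker class [12, Theorem 19.5]. Integrating along segments shows that $R_n-R$ is locally Lipschitz with constant $O_p(n^{-1/2})$. Since $\eta(\cdot)$ is Lipschitz, the expansion follows. □

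Write $\theta-\theta_*=\epsilon x$ with $x=(v,a)$. Let $M_n(x)$ be $\epsilon^{-2}$ times the left side in Lemma 1, and put $\zeta_n(v)=\epsilon^{-2}\xi_n\{\gamma(\epsilon v)\}$. Suppose that
$$
n^{-1/2}=o(\epsilon),\qquad \sup_{\|\epsilon v\|\le1/2}\frac{\|\zeta_n(v)\|}{1+\|v\|}=O_p(1).\tag{A.1}
$$
Taylor's theorem then gives, uniformly on any shrinking neighbourhood of $\theta_*$,
$$
M_n(x)=x^\top\mathbf Hx/2+w^\top\zeta_n(v)+o_p(1+\|x\|^2).\tag{A.2}
$$
Comparison with $x=0$ shows that $\widehat x=\epsilon^{-1}(\widehat\theta-\theta_*)$ is $O_p(1)$.

### Smooth supports

**Lemma 2.** *Under (S), with $\epsilon=n^{-1/(q+1)}$, (A.1) holds and $\zeta_n\rightsquigarrow(\zeta^+,\zeta^-)$ uniformly on compact sets.*

**Proof.** At each boundary point, the support lies between two tangent balls of fixed radii [10]. For $s\le1$, the cap $\{x:x^\top\gamma\ge h(\gamma)-s\}$ therefore has probability at least $cs^{(q+1)/2}$. It also lies within $C\sqrt s$ of $\nabla h(\gamma)$. By Taylor's theorem, each $x$ in this cap satisfies
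$$
h(\gamma')-x^\top\gamma'\le C(s+\|\gamma'-\gamma\|^2)
$$
for unit vectors $\gamma'$ near $\gamma$.

For $j\in\mathbb Z^d$ with $\|\epsilon j\|\le3/4$, take the caps with directions $\pm\gamma(\epsilon j)$ and depth $s=M\epsilon^2(1+\|j\|)$. For large $n$, the probability that one of them is empty is at most
$$
2\sum_j\exp\big[-c\{M(1+\|j\|)\}^{(q+1)/2}\big].
$$
This tends to 0 as $M\to\infty$. Since $h_n\le h$, we obtain (A.1).

Next write $\mathbf X_i=x_\pm\pm(\epsilon u_i+\epsilon^2y_i\gamma_*)$, with $u_i\perp\gamma_*$. The rescaled supports converge to $\{y\le-u^\top\Gamma_\pm^{-1}u/2\}$, and $n\epsilon^{d+2}=1$. The two point processes therefore converge to the independent Poisson processes of Section 2.2. For bounded $v$, $u_i$ and $y_i$,
$$
\pm\gamma(\epsilon v)^\top\mathbf X_i-h\{\pm\gamma(\epsilon v)\}=\epsilon^2\{y_i+v^\top u_i-v^\top\Gamma_\pm v/2+o(1)\}.
$$
By the cap bounds, the observations that attain the maxima for bounded $v$ have $(y_i,u_i)=O_p(1)$. The continuous mapping theorem completes the proof. □

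**Proof of Theorem 1.** The fields $\zeta^\pm$ inherit the linear growth bound (A.1), so $\Psi$ attains its minimum. They are also stationary. Indeed, the map
$$
(y,u)\mapsto(y+u^\top z-z^\top\Gamma_\pm z/2,\ u-\Gamma_\pm z)
$$
preserves the intensity and replaces $\zeta^\pm$ by $\zeta^\pm(\cdot+z)$.

For each sample path, $z\mapsto\min_v\{\Psi(v)-z^\top\Phi v\}$ is finite and concave. It is thus differentiable almost everywhere, and at such $z$ the minimizer is unique. By stationarity, the probability of uniqueness does not depend on $z$. Fubini's theorem shows that it equals 1.

The process $x^\top\mathbf Hx/2+w_+\zeta^+(v)+w_-\zeta^-(v)$ therefore has the unique minimizer $(V,\mathbf NV)$. The limit law follows from (A.2), Lemma 2 and the argmax theorem [13, Theorem 3.2.2].

It remains to show that $V$ has a density. Finitely many Poisson points attain the two maxima at $V$. Consider the affine subspace on which their functions $y_j+v^\top u_j$ are tied within each of the two maxima. On this subspace, $\Psi$ agrees near $V$ with a quadratic function whose Hessian is the restriction of
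$$
\mathbf A=\Phi-w_+\Gamma_+-w_-\Gamma_- .
$$
Hence $V=\Theta(\mathbf p)$, where $\mathbf p$ is the tuple of these points and $\Theta(\mathbf p)$ is the unique minimizer of that quadratic on that subspace.

Given $z$, choose $z_\pm$ with $w_+z_++w_-z_-=-\mathbf Az$, which is possible by (A3). The transformation
$$
(y_j^\pm,u_j^\pm)\mapsto(y_j^\pm-z^\top u_j^\pm,\ u_j^\pm+z_\pm)
$$
preserves Lebesgue measure on tuples and adds $z$ to $\Theta$. For a null set $E$, the sets $\{\Theta\in E-z\}$ thus all have the same measure. Integrating over $z$ shows that this measure is 0. By the multivariate Mecke formula [7], almost surely no tuple of distinct Poisson points lies in $\{\Theta\in E\}$. Hence $\Pr(V\in E)=0$. □

### Cubes

**Proof of Theorem 2(i).** The points $(s\mp\mathbf X_i)/\epsilon$ converge to independent Poisson processes of intensity $p_X(\pm s)$ on the orthant. Let $U_n^\pm$ be the point that minimizes $\gamma_*^\top u$. Computing the volume of the simplex below a given point shows that $(U_n^+,U_n^-)\rightsquigarrow(U^+,U^-)$.

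On the orthant, $\gamma^\top u/\gamma_*^\top u\to1$ uniformly as $\gamma\to\gamma_*$. In the limiting processes, the two smallest values of $\gamma_*^\top u$ are distinct. So, with probability tending to 1, the same two observations are extreme throughout any shrinking neighbourhood of $\gamma_*$. There,
$$
\xi_n(\gamma)=-\epsilon(\gamma^\top U_n^+,\ \gamma^\top U_n^-).
$$
As $\theta\to\theta_*$ and $\xi\to0$,
$$
R\{\theta,\eta(\gamma)+\xi\}=R_0(\theta)+w(\theta)^\top\xi+\xi^\top\nabla_\eta^2R(\theta_*,\eta_*)\,\xi/2+o(\|\xi\|^2).
$$
Since $q\ge3$, we have $n^{-1/2}=o(\epsilon)$. Lemma 1 now yields
$$
M_n(x)-M_n(0)=x^\top\mathbf Hx/2-\sum_\pm\{w_\pm v^\top U_n^\pm+(\dot w_\pm^\top x)\,\gamma_*^\top U_n^\pm\}+o_p(1+\|x\|^2).
$$
This gives tightness and the stated limit.

Suppose, for instance, that $w_+\ne0$. Given $U^-$ and $\gamma_*^\top U^+$, the $v$-component of the limit is a translate of $w_+\Phi^{-1}\Pi U^+$, which has a conditional density. □

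**Proof of Theorem 2(ii).** Call a coordinate *active* if $\gamma_{*j}\ne0$ and *null* otherwise, and put $q_0=q-q_1$. Define
$$
D_\pm(v)=\epsilon^{-2}\big[\|\gamma(\epsilon v)\|_1-h_n\{\pm\gamma(\epsilon v)\}\big]\ge0 .
$$
Then $w^\top\zeta_n=w_+(D_--D_+)$. By symmetry we may take $w_+>0$.

*Upper bound.* At each corner of the cube, place a box with sides $M\epsilon^2$ in the active coordinates and $M\epsilon$ in the null coordinates. Its volume is $M^q/n$. All these boxes contain an observation with probability at least $1-2^qe^{-cM^q}$. On that event $D_\pm(v)\le CM(1+\|v\|)$. Since $q+q_1\ge3$, (A.1) holds. Hence (A.2) holds and $\widehat x=O_p(1)$.

*The criterion near a coordinate hyperplane.* Fix a null coordinate $j$ and $\kappa\in(0,1)$. Multiply all sides of the boxes by $\kappa^{1/q}$, and then divide side $j$ by $\kappa$. The volumes are unchanged. For large $n$, with probability at least $1-2^qe^{-cM^q}$, we therefore have
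$$
\inf_{\|x\|\le C,\ |v_j|\le\kappa}M_n(x)\ge-C'M\kappa^{1/q}-o_p(1),\tag{A.3}
$$
where $C'$ does not depend on $M$ or $\kappa$.

*The minimum is negative.* Let $v_\lambda$ have all null coordinates equal to $\lambda>0$ and all active coordinates zero. The event $\{D_\pm(v_\lambda)>s\lambda^{q_0/q}\}$ says that a simplex at one of two opposite corners is empty. The expected number of observations in this simplex tends to $c_\pm s^q$, with $c_\pm>0$ independent of $\lambda$.

For $s\le2$, its active sides are $O(\epsilon^2\lambda^{q_0/q})$ and its null sides are $O(\epsilon\lambda^{-q_1/q})$. The simplices for $\lambda'<\lambda$ thus share an expected number of observations of order at most $(\lambda'/\lambda)^{q_0q_1/q}$.

Choose $\lambda_1>\cdots>\lambda_m$, and consider the events
$$
\mathcal E_l=\{D_+(v_{\lambda_l})>2\lambda_l^{q_0/q},\quad D_-(v_{\lambda_l})\le\lambda_l^{q_0/q}\}.
$$
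In the Poisson limit they have a common probability $\pi_0>0$. They become independent as the ratios $\lambda_{l+1}/\lambda_l$ tend to 0. By taking $m$ large and these ratios small, we can make the limiting probability of their union arbitrarily close to 1.

If $\lambda_1$ is small, then on $\mathcal E_l$,
$$
M_n(v_{\lambda_l},0)\le C\lambda_l^2-w_+\lambda_l^{q_0/q}+o_p(1)\le-w_+\lambda_m^{q_0/q}/2+o_p(1).
$$
Now choose $C$ and $M$ large in (A.3), and then choose $\kappa$ small. Comparison of the two bounds shows that $|\widehat v_j|>\kappa$ with limiting probability arbitrarily close to 1. Since $\widehat\gamma_j=\epsilon\widehat v_j$, the result follows. □

### Gaussian covariates

Let $r$ solve $n(2\pi)^{-q/2}r^{-1}e^{-r^2/2}=1$, so that $r\sim(2\ln n)^{1/2}$. Put $G_n(\gamma)=r\{h_n(\gamma)-r\}$. Let $S^+$ and $S^-$ be independent copies of the field
$$
S(x)=\max_j\{y_j-\|x-x_j\|^2/2\},
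$$
where $\{(y_j,x_j)\}$ is a Poisson process of intensity $e^{-y}\,dy\,dx$ on $\mathbb R\times\mathbb R^d$.

**Lemma 3.** *Under (G), $\sup_{\|\gamma\|=1}|G_n(\gamma)|=O_p(\ln r)$. There is a coupling under which*
$$
\sup_{\|v\|\le r^{-1/3}}\big|G_n\{\pm\gamma(v)\}-S^\pm(rv)\big|=o_p(1).
$$

**Proof.** Write $\mathbf X_i=(r+y_i/r)\omega_i$ with $\|\omega_i\|=1$. Then
$$
G_n(\gamma)=\max_i\{y_i-(r^2+y_i)\|\gamma-\omega_i\|^2/2\}.
$$
The points $(y_i,\omega_i)$ have mean measure $r^d\ell(y)\,dy\,d\omega$, where
$$
\ell(y)=(1+y/r^2)^de^{-y-y^2/(2r^2)} .
$$
Uniformly for $|y|\le\ln^2r$, we have $\int_y^\infty\ell=e^{-y}\{1+o(1)\}$. In particular, $\max_iy_i\le(d+1)\ln r$ with probability tending to 1.

Cover the sphere by $O(r^d)$ caps of radius $1/r$. Each contains a point with $y_i\ge-(\ln r)/4$, except on an event of probability $O(r^de^{-cr^{1/4}})$. With probability tending to 1, it follows that
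$$
-(\ln r)/2\le G_n\le(d+1)\ln r .
$$
On this event, every maximizing observation satisfies $y_i\ge-(\ln r)/2$ and $r^2\|\gamma-\omega_i\|^2\le C\ln r$.

For observations with $\omega_i^\top\gamma_*>0$ and $\|\Pi\omega_i\|\le2r^{-1/3}$, put $x_i=r\Pi\omega_i$. Define $\widetilde y_i$ by
$$
e^{-\widetilde y_i}=(1-\|x_i\|^2/r^2)^{-1/2}\int_{y_i}^\infty\ell .
$$
On the region $\{\widetilde y\ge-\ln r,\ \|x\|\le2r^{2/3}\}$, the points $(\widetilde y_i,x_i)$ have mean measure exactly $e^{-\widetilde y}\,d\widetilde y\,dx$. Also, $\widetilde y_i=y_i+o(1)$ uniformly for $|y_i|\le\ln^2r$. Make the same construction for $-\mathbf X_i$.

The two regions are disjoint in the sample space and have total probability $\pi_n\to0$. The total variation distance between the binomial$(n,\pi_n)$ and Poisson$(n\pi_n)$ laws is at most $\pi_n$ [1]. The two configurations can therefore be coupled to the restrictions of the Poisson processes defining $S^\pm$.

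The same covering argument applies to $S^\pm$ on $\{\|x\|\le r^{2/3}\}$. Poisson points with $\|x_j\|>2r^{2/3}$ do not contribute, because with probability tending to 1 they all have $y_j\le\|x_j\|^2/16$.

Thus, in both fields, the maxima are attained by coupled points with $\|rv-x_i\|^2=O(\ln r)$. For such points,
$$
(r^2+y_i)\|\gamma(v)-\omega_i\|^2=\{1+O(r^{-2/3})\}\|rv-x_i\|^2=\|rv-x_i\|^2+o(1).
$$
This proves the approximation. □

**Lemma 4.** *There is a constant $m\in(0,\infty)$ with the following property. If $\psi$ is almost everywhere continuous and $0\le\psi(z)\le Ce^{-c\|z\|^2}$, then as $T\to\infty$,*
$$
\Pr\Big[\sup_z\psi(z)\exp\{S^+(Tz)-S^-(Tz)\}\le T^d\Big]\to\exp\Big(-m\int\psi\Big).
$$

**Proof.** Define
$$
F(x)=\sup_ue^{-\|u\|^2/2-S^-(x+u)},\qquad F_T(x)=\sup_u\psi\{(x+u)/T\}\,e^{-\|u\|^2/2-S^-(x+u)} .
$$
The supremum in the lemma equals $\max_je^{y_j}F_T(x_j)$, taken over the points of $S^+$. Given $S^-$, the probability in question is therefore
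$$
\exp\Big\{-\int F_T(Tz)\,dz\Big\}.
$$

On a unit cube, $e^{-S^-}$ is at most $e^{d/2}$ times the smallest $e^{-y_j}$ with $x_j$ in that cube. This smallest value is a standard exponential variable. Summing over unit cubes shows that $m=\mathrm EF(0)$ is finite. It also gives
$$
\mathrm E|F_T(Tz)-\psi(z)F(Tz)|\le C\sum_{j\in\mathbb Z^d}e^{-\|j\|^2/4}\sup_{u\in j+[0,1]^d}|\psi(z+u/T)-\psi(z)| .
$$
The integral over $z$ of each supremum tends to 0 by dominated convergence, and it is bounded uniformly in $j$ and $T\ge1$. The integral of the right side therefore tends to 0.

The field $F$ is a stationary functional of a Poisson process that is homogeneous in $x$, so it is ergodic. The mean ergodic theorem gives $\int\psi(z)F(Tz)\,dz\to m\int\psi$ in $L_1$, first for indicators of boxes and then by approximation. Bounded convergence completes the proof. □

**Proof of Theorem 3.** The middle knot is
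$$
t_n(\gamma)=\{G_n(\gamma)-G_n(-\gamma)\}/(2r),
$$
which is $O_p(\ln r/r)$ uniformly in $\gamma$. Write $R(\theta,t)$ and $R_n(\theta,t)$ for the criteria with a single knot at $t$. Then $\partial_tR(\theta_*,0)=2w_+$.

*Removing the other knots.* With probability tending to 1, all other knots lie outside $[-r/k,r/k]$, for every $\gamma$. On the observations with $\|\mathbf X_i\|\le r/k$, every candidate spline then coincides with a one-knot spline. Let $\widehat\theta$ contain the coefficients of this one-knot spline.

Dropping the remaining observations can only decrease the loss. The coercivity argument of Lemma 1, applied to the observations in a large fixed ball, confines $\widehat\theta$ to a compact set. On compact sets, the dropped observations contribute at most
$$
\frac Cn\sum_i(1+|Y_i|+\|\mathbf X_i\|^3+\|\mathbf Z_i\|)\,\mathbf 1(\|\mathbf X_i\|>r/k)=O_p(e^{-r^2/(5k^2)})=o_p(1/r)
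$$
to the one-knot loss. Conversely, every one-knot spline with knot $t_n(\gamma)$ is a candidate. Moreover, $\sup|R_n-R|=O_p(n^{-1/2})$ on compact sets.

Consequently, $\widehat\theta$ minimizes $R\{\theta,t_n(\gamma)\}$ over a compact set containing a neighbourhood of $\theta_*$, up to $o_p(1/r)$. By (A2), $\|\widehat\theta-\theta_*\|^2=O_p(\ln r/r)$.

*The local criterion.* Put $T=\sqrt r$ and $\theta-\theta_*=x/T$, with $x=(z,a)$. Uniformly for $\|\theta-\theta_*\|\le r^{-1/3}$,
$$
R(\theta,t_n)=R_0(\theta)+2w_+t_n+O_p(|t_n|\,\|\theta-\theta_*\|+t_n^2),
$$
and the remainder is $o_p(1/r)$. Apply Lemma 3, and interchange $S^+$ and $S^-$ if $w_+>0$. We find that $\widehat x$ maximizes, up to $o_p(1)$,
$$
S^+(Tz)-S^-(Tz)-Q_n(x),\qquad Q_n(x)=r\{R_0(\theta_*+x/T)-R_0(\theta_*)\}/|w_+|.
$$
On this domain $Q_n(x)\ge c\|x\|^2$. Also, $Q_n(x)\to x^\top\mathbf Hx/(2|w_+|)$ uniformly on compact sets.

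*Tightness.* By Lemma 4, the maximum over $\{\|z\|\le1,\ a=0\}$ is $d\ln T+O_p(1)$. Now apply the lemma to multiples of $e^{-c\|z\|^2}\mathbf 1(\|z\|>C)$. For any fixed $M$, the supremum over $\|z\|>C$ is below $d\ln T-M$ with limiting probability tending to 1 as $C\to\infty$. Hence $\widehat z=O_p(1)$.

Changing $a$ leaves the random fields unchanged. Comparison with $a=0$ gives $\widehat a=O_p(1)$, and comparison with $a=\mathbf N\widehat z$ then gives $\widehat a=\mathbf N\widehat z+o_p(1)$. The same tail bound shows that $\widehat z$ maximizes
$$
S^+(Tz)-S^-(Tz)+\ln\psi_0(z),\qquad\psi_0(z)=\exp\{-z^\top\Phi z/(2|w_+|)\},
$$
over $\mathbb R^d$, up to $o_p(1)$.

*The limit law.* Let $A$ be a box. Apply Lemma 4 to $\psi_0(\mathbf 1_A/s_1+\mathbf 1_{A^c}/s_2)$ for arbitrary $s_1,s_2>0$. The exponentials of the suprema over $A$ and $A^c$, divided by $T^d$, converge jointly to
$$
\Big(\frac m{E_1}\int_A\psi_0,\ \ \frac m{E_2}\int_{A^c}\psi_0\Big),
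$$
where $E_1$ and $E_2$ are independent standard exponential variables. These two limits are almost surely distinct, so
$$
\Pr(\widehat z\in A)\to\int_A\psi_0\Big/\int\psi_0 .
$$
This is the $\mathcal N(0,|w_+|\Phi^{-1})$ law. Finally, $T\sim(2\ln n)^{1/4}$. □

### Selection and examples

**Proof of Theorem 4.** Compare the selected candidate with one whose loss is within $O_p(\ln n/n)$ of the infimum. Since $\inf L_n=O_p(1)$,
$$
L_n(\widetilde\gamma,\widetilde\beta)\le\{\inf L_n+O_p(\ln n/n)\}\,e^{(p+q)\ln n/(2n)}=\inf L_n+O_p(\ln n/n).
$$
In every setting $\ln n/n=o(\epsilon_n^2)$, so (1) holds and the relevant theorem applies.

Coordinates with $\gamma_{*j}\ne0$ are retained by consistency. If $\gamma_{*j}=0$, the $j$th coordinate vector belongs to $\gamma_*^\perp$. In Theorems 1 and 3, the limit of $\widetilde\gamma_j/\epsilon_n$ then has no atom at zero, so $\Pr(\widetilde\gamma_j=0)\to0$. On the cube, Theorem 2(ii) gives this directly. □

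**Proof of Proposition 1.** Condition (A1) is immediate. Write $R^c(\theta,t)$ for the risk under $g_c$ with a knot at $t$. All three designs are centrally symmetric, so $R_0=R^c(\cdot,0)$. Let $\theta_0$ consist of $\gamma_0$, $\beta_0$ and the spline coefficients of $g_0$. For every $c$, the point $(\theta_0,c)$ reproduces the conditional quantile and therefore minimizes $R^c$.

At $c=0$, any minimizer of $R^0(\cdot,0)$ must also reproduce the conditional quantile. Condition (A1) forces $\beta=\beta_0$. Since $g_0'>0$, differentiation in $\mathbf X$ forces $\gamma=\gamma_0$. Thus $\theta_0$ is the unique minimizer.

The Hessian of $R^0$ in $(\theta,t)$ at $(\theta_0,0)$ is a positive multiple of the second moment matrix of
$$
\big(g_0'(u)(\mathbf X-u\gamma_0),\ 1,\ u,\ u^2,\ u^3,\ u_+^3,\ \mathbf Z,\ -3u_+^2\big),
$$
where the first block is expressed in a basis of $\gamma_0^\perp$. These components are linearly independent. By continuity, $R^c$ has a positive definite Hessian on a fixed ball about $(\theta_0,0)$ for all small $c$.

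We also have $\sup|R^c-R^0|=O(|c|)$. For small $c$, every minimizer of $R^c(\cdot,0)$ therefore lies in this ball, which proves (A2). If $w=0$, then $(\theta_*,0)$ and $(\theta_0,c)$ would be distinct critical points of a strictly convex function. This proves (A3).

Finally, fix $(\gamma,\beta)=(\gamma_0,\beta_0)$ and minimize $R^c(\cdot,0)$ over $\delta$. For small $c$, the resulting point lies in the same ball. The conditional mean of its residual score given $(\mathbf X,\mathbf Z)$ depends only on $u$. The two conditional mean assumptions therefore make the derivatives in $v$ and $\beta$ vanish. By strict convexity, this point is $\theta_*$. □
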